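# Selfish Mining over All Strategies under Accruing Stochastic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahrani, Neuder and Weinberg [1] computed the revenue of cutoff selfish mining strategies when rewards are random and grow with time. A formula for one family of strategies can show that a protocol is vulnerable, but not that it is safe. We bound the difficulty-adjusted revenue of *every* forking and withholding strategy of a single attacker with hash share $\alpha<1/2$. Rewards consist of a stationary per-block payment plus fees that are monotone, subadditive, memoryless and concave in mean.

For every such reward, we place the profitability threshold between $1/(K+1)$ and $1/K$ for an explicit $K$. When two explicit inequalities hold, we find the threshold exactly. For i.i.d. per-block rewards bounded away from zero, with no time-dependent fees and tie-breaking parameter $1-1/\sqrt2<\gamma<1$, we also find the optimal revenue and an optimal strategy on an interval of hash shares above the threshold. Finally, with a positive subsidy, uncapped linear fees and $\gamma<1$, cutoff strategies have a positive threshold but the true threshold is zero. In that case we determine the exponential rate at which the optimal gain vanishes as $\alpha\to0$.

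## 1 Introduction

A Proof-of-Work protocol is useful only if miners prefer to follow it. When all blocks pay the same amount, we know almost exactly how large a miner must be before it prefers to deviate. Real blocks pay different amounts, because fees accumulate between blocks and applications occasionally make one block very valuable.

The main theorem of [1] gives the revenue of a $\beta$-cutoff miner under any static reward, meaning one whose law depends only on the time since the parent block. This miner starts a private chain only with a block worth less than $\beta$. The theorem gives a lower bound on what an attacker can earn, and [1] leaves optimal strategies to future work. The following consequences of our results show that the cutoff analysis can be far from the truth or can identify the right attack. Here $\gamma$ is the fraction of honest power that sides with the attacker in a tie.

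**Example 1 (Cutoffs miss the attack).** Suppose a block found $t$ time units after its parent pays $1+\min(t,10)$, and $\gamma=0$. No cutoff strategy is profitable below 24% of the hash power. The threshold over all strategies lies between 7.6% and 8.4%. Without the cap on fees, it is zero.

**Example 2 (A cutoff is optimal).** Suppose each block independently pays $5$ with probability $1/4$ and $1$ otherwise, and $\gamma=1/2$. The threshold over all strategies is exactly $1/6$. A miner with $\alpha=1/5$ earns $2/5$ per unit time honestly. The most it can earn is exactly $12/29$, and a cutoff rule achieves this.

### 1.1 Related work

Eyal and Sirer [2] introduced selfish mining. Carlsten et al. [3] introduced cutoff strategies and studied forks that take the fees of an existing block, a practice known as fee sniping. We use the reward-per-unit-time framework of [1], and Lemma 10 turns its path counting into an inequality for arbitrary strategies.

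For constant rewards, Sapirshtein et al. [4] compute near-optimal strategies numerically, and Kiayias et al. [5] prove threshold bounds with potential functions. Sakurai et al. [6] certify the threshold to within $10^{-3}$ for all tie-breaking parameters. Lee [7] corrects the upper-bound argument of [4] and proves that an optimal stationary policy exists. For constant rewards these works are numerically sharper than our general two-sided bound, but they do not cover random or time-dependent rewards.

For variable rewards, Bar-Zur et al. [8] and Sarenche et al. [9] search for strategies with finite MDPs and reinforcement learning. The closest precursor of our threshold formula is a numerical observation in [9]. In their whale-transaction model, the computed threshold matches the smaller of the thresholds for withholding an ordinary block and for forking a valuable one. Neither attack is new here. Our contribution is to prove, in our model, that no other strategy does much better, and in stated regimes that none does better at all.

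We borrow three further ideas. Pricing chain growth to linearize the objective comes from [4], and Grunspan and Pérez-Marco [10] explain selfish mining as an attack on difficulty adjustment. The gambler's-ruin bound on catching up is Nakamoto's [11]. Our test for an honest block to stay in the chain forever is a simple case of the Nakamoto blocks of Dembo et al. [12].

### 1.2 Summary of results

Let $m$ be the smallest possible block value and $F$ the largest possible fee. Let $h_k$ be the mean value of a block that collects $k$ block intervals of fees. Except for Proposition 20, all results concern the *accruing* rewards of Definition 4.

**Our main tool is a revenue bound for all strategies (Theorem 13).** It gives $1/(K+1)\le\alpha^*\le1/K$ for the threshold $\alpha^*$ and every $\gamma$ (Theorem 15), where
$$K=\max\left\{2+\frac{h_1}{(1-\gamma)m},\ \ 1+\frac{2h_1-h_2+F}{m}\right\}.\tag{1}$$

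**In explicit regimes the analysis is exact.** Theorem 16 gives the exact threshold under two inequalities. When $m>0$, they hold if $\gamma=1/2$ and $F\le h_1/2$. They also hold if $F=0$ and $1-1/\sqrt2\le\gamma<1$. Theorem 18 gives the optimal revenue for i.i.d. rewards with $F=0$, in an explicit range above the threshold.

**For the three-source reward of [1], the threshold is zero.** With linear fees of rate $a$, $m>0$ and $\gamma<1$, the optimal gain is $\exp(-(m/a+o(1))/\alpha)$ as $\alpha\to0$ (Theorem 19).

Proposition 20 adds a cruder safety guarantee for every static reward that is bounded above and away from zero.

## 2 Preliminaries and model

### 2.1 The game

**Blocks.** Block $0$ is the genesis block, at time $t_0=0$. Blocks $1,2,\dots$ are found at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\mu$. Each belongs to the attacker independently with probability $\alpha\in(0,1/2)$ and is otherwise honest. Write $\rho=\alpha/(1-\alpha)$. The *public height* is the greatest height of a published block.

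**The attacker.** The attacker may attach each new block to any existing block, after seeing the value of every choice. It may publish any block, with its ancestors, at any time. It sees the whole history and may randomize.

**Honest miners.** Honest miners publish at once and mine on the first-published block at the public height, with the usual exception [2, 4]. If an honest block appears at a height where the attacker already holds a block, the attacker may publish that block in response. A fraction $\gamma$ of the honest power then mines on it until the public height grows. Our upper bounds use only two consequences of these rules.

- **(H1)** Each honest block raises the public height by one. Until that height grows again, at least a $1-\gamma$ fraction of the honest power mines on this block.
- **(H2)** Honest miners mine directly on an attacker block only if it was above the public height when it was found.

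A block is *canonical* if, from some time on, every honest miner mines on it or on a descendant. Canonical blocks lie on one chain.

**Definition 3 (Revenue).** A strategy is *consistent* with orphan rate $\lambda$ if, at rate $\mu=1/(1-\lambda)$, the expected public height after $n$ blocks is $(1-\lambda+o(1))n$. Let $\mathrm{Rew}_n$ be the value of the attacker's canonical blocks among the first $n$. The revenue is
$$U=\mu\limsup_{n\to\infty}\mathbb E[\mathrm{Rew}_n]/n .$$
$\mathrm{OPT}(\alpha)$ is the supremum of $U$ over all consistent pairs. The threshold $\alpha^*$ is the infimum of those $\alpha$ for which $\mathrm{OPT}(\alpha)$ exceeds the honest revenue.

### 2.2 Notes on the model

As in [1], difficulty has already adjusted so that the chain grows at rate one, and the attacker never switches off. By (H1), $\lambda\le\alpha$. We place no limit on the number or depth of the attacker's forks.

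## 3 Reward functions: properties and examples

**Definition 4 (Accruing rewards).** A reward is *accruing* if block $j$, attached to a parent found at time $s$, is worth $X_j+G(s,t_j)$, with the following properties.

1. The *payments* $X_j\ge0$ form a stationary sequence with finite mean $\bar X$. The payments, the *fees* $G\ge0$ and the mining randomness are mutually independent.
2. For $s\le t\le u$, we have $\max\{G(s,t),G(t,u)\}\le G(s,u)\le G(s,t)+G(t,u)$.
3. $G(s,t)$ is known at time $t$. After any finite stopping time, the fees and the mining process restart with their original law, independently of the history.
4. The mean $r(t)=\mathbb E\,G(0,t)$ is finite and concave, and $r(t)\to0$ as $t\to0$.

**Example 5 (Instances).** The three-source reward of [1] is accruing: $X_j$ is a subsidy plus a Bernoulli bonus, and $G(s,t)=t-s$. One may also take $G=f(t-s)$ for any continuous, concave, nondecreasing $f$ with $f(0)=0$. For a Poisson stream of transactions with integrable fees, $G(s,t)$ may be the capped total, or the sum of the $k$ largest, of the fees arriving in $(s,t]$. The payments may be correlated, for instance through Markov-modulated spikes, so an accruing reward need not be static.

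**Definition 6 (Parameters).** Let $m=\operatorname{ess\,inf}X_1$ and $F=\sup_t\operatorname{ess\,sup}G(0,t)\in[0,\infty]$. At mining rate $\mu$, let
$$h_k(\mu)=\bar X+\mathbb E\,G(0,t_k),\qquad d_k(\mu)=h_{k+1}(\mu)-h_k(\mu).$$
Write $h_k=h_k(1)$ and assume $h_1>0$. Honest mining earns $\alpha h_1$. Put
$$c=2h_1-h_2,\qquad W(\alpha)=h_1+\sum_{k\ge2}\alpha^k(h_{k+1}-h_2).$$
Let $\alpha_W$ be the unique root in $[0,1/2)$ of
$$\alpha W(\alpha)=(1-\gamma)(1-2\alpha)m.$$

Property 2 gives $0\le d_k(\mu)\le h_1$ for $\mu\ge1$, so the series converges.

## 4 Arbitrary strategies with accruing rewards

Fix a strategy and a consistent $\lambda$. An arbitrary strategy need not induce a small Markov chain, so we count blocks by type instead.

### 4.1 Block types and difficulty adjustment

The *lead* is the greatest height of any block minus the public height. The lead *at* a block means the lead just before that block is found.

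**Definition 7 (Block types).** A block is a *pioneer* if it is the first block of its height.

- An honest non-pioneer is *contested*. Equivalently, it is an honest block found at positive lead.
- A contested block found at lead $1$ is a *race*. It is a *double race* if the height below it also holds a contested block.
- An attacker block is *timely* if it is above the public height when found, and *trailing* otherwise.
- A timely non-pioneer is a *duplicate*.

Among the first $n$ blocks, let $S,Q,Q_2,D,T$ be the expected numbers of contested blocks, races, double races, duplicates and trailing blocks. Let $N_\ell$ be the expected number of blocks found at lead $\ell$.

**Lemma 8 (The lead).** We have $Q\ge(1-\rho)S$, and $\alpha\sum_{\ell\ge k}N_\ell\le\rho^kS$ for $k\ge1$. The lead $L_j$ just after block $j$ satisfies $\Pr[L_j\ge k]\le\rho^k$.

*Proof.* The lead starts at zero and rises only at attacker blocks, by one at a time. An honest block at lead $\ell+1$ lowers it to $\ell$. Such blocks are therefore no more numerous than attacker blocks at lead $\ell$. Taking expectations gives $N_{\ell+1}\le\rho N_\ell$. The first two claims follow from $Q=(1-\alpha)N_1$ and $S=(1-\alpha)\sum_{\ell\ge1}N_\ell$.

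For the last claim, $L_j$ is at most the walk reflected at zero that steps up at attacker blocks and down at honest ones. Started at zero, this walk is dominated by its stationary law, whose tail is $\rho^k$. ∎

Each height has one pioneer and the expected lead is bounded, so $(S+D+T)/n\to\lambda$.

Orphans lower the difficulty, which has value to the attacker. To price this effect, set
$$\phi(\mu)=\mu h_1(\mu),\qquad \theta=\alpha\,\frac{\phi(\mu)-\phi(1)}{\mu-1},$$
with $\theta=\alpha\phi'(1)$ when $\mu=1$. Define the *gain*
$$\Gamma_n=\mathbb E[\mathrm{Rew}_n]-\alpha h_1(\mu)\,n+\theta\,(S+D+T).$$
The subtracted term is the expected value of the attacker's blocks if each extended the block found just before it. Since $\mu\lambda=\mu-1$,
$$U=\alpha h_1+\mu\limsup_{n\to\infty}\Gamma_n/n.\tag{2}$$

The next lemma removes the dependence on $\mu$. Its proof is in Appendix A.1.

**Lemma 9 (The price of an orphan).** We have $0\le\theta\le\alpha c$, with $\theta=\alpha c$ at $\mu=1$. Moreover $\theta+\alpha d_1(\mu)\le\alpha h_1$, and
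$$\theta+\alpha d_1(\mu)+\alpha\sum_{k\ge2}\alpha^k\big(h_{k+1}(\mu)-h_2(\mu)\big)\le\alpha W(\alpha),$$
with equality at $\mu=1$.

### 4.2 Expected attacker rewards

Timely blocks can gain fees by reaching back past contested blocks. The attacker watches the fees while deciding when to publish, so it can influence which blocks are contested. We must bound the benefit of that choice.

**Lemma 10 (Fees).** The expected fees of canonical timely blocks among the first $n$ are at most $\alpha(h_1(\mu)-\bar X)n+\alpha d_1(\mu)S+\alpha B$, where $B$ satisfies both
$$B\le\rho h_1S\qquad\text{and}\qquad B\le S\sum_{k\ge2}\alpha^k\big(h_{k+1}(\mu)-h_2(\mu)\big)+FQ_2 .$$

Here and below, $\infty\cdot0=0$.

*Proof.* Let $\sigma_j$ be the time of the last block before $j$ that is not contested, and let $G_j=G(\sigma_j,t_j)$.

Consider a timely block $v$ with parent $u$. No honest pioneer is found between them, since it would raise the public height to at least the height of $v$. So the intervals $(\sigma_j,t_j]$, over attacker blocks $u<j\le v$, cover $(t_u,t_v]$. By Property 2, the fee of $v$ is at most the sum of these $G_j$. Different canonical blocks use disjoint ranges of $j$. It therefore suffices to bound the sum of $G_j$ over all attacker blocks, whose mean is $\alpha\sum_{j\le n}\mathbb E\,G_j$.

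If block $i$ is not contested, then $G_{i+1}=G(t_i,t_{i+1})$. If it is contested, then $G_{i+1}=G(t_i,t_{i+1})+Y_i+Y_i'$, where
$$Y_i=G(t_{i-1},t_{i+1})-G(t_i,t_{i+1}),\qquad Y_i'=G_{i+1}-G(t_{i-1},t_{i+1}).$$
The terms $G(t_i,t_{i+1})$ have mean $h_1(\mu)-\bar X$.

*The terms $Y_i$.* Let $\tau\ge t_{i-1}$ be the first time, once block $i-1$ exists, at which the lead is zero. On the event $\tau<t_i$, monotonicity gives $Y_i\ge G(\tau,t_{i+1})-G(t_i,t_{i+1})$. By Property 3, the right side has conditional mean $d_1(\mu)$ on that event. Since $\mathbb E\,Y_i=d_1(\mu)$, it follows that
$$\mathbb E[Y_i;\tau\ge t_i]\le d_1(\mu)\Pr[\tau\ge t_i].$$
Block $i$ is contested exactly when $\tau\ge t_i$ and its finder is honest. The finder is independent of that event and of $Y_i$ jointly. So the $Y_i$ of contested blocks contribute at most $d_1(\mu)S$.

*The terms $Y_i'$.* Let $B$ be their expected sum. Every maximal run of contested blocks follows an attacker block $j$, because an honest pioneer leaves lead zero. For the $k$th block $i=j+k$ of the run,
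$$Y_i'=G(t_j,t_{j+k+1})-G(t_{j+k-1},t_{j+k+1})\in[0,F].$$
This expression vanishes for $k=1$. Given the history at $t_j$ and all finders, its mean is $h_{k+1}(\mu)-h_2(\mu)\le(k-1)h_1$.

The run reaches length $k$ only if $j$ was found at lead at least $k-1$ and the next $k$ blocks are honest. By Lemma 8,
$$B\le\sum_{k\ge2}\rho^{k-1}S\,(1-\alpha)^k\,(k-1)h_1=\rho h_1S .$$

For the second bound, suppose $j$ was found at lead exactly $k-1$ and the run reaches length $k\ge2$. Then no attacker publication raised the public height during these blocks, and $j+k$ is a double race. Such terms contribute at most $FQ_2$. The others need lead at least $k$ at $j$, so their weight is at most $\rho^kS(1-\alpha)^k=\alpha^kS$. ∎

We turn to the attacker's losses. By gambler's ruin, the probability that from a given block on the attacker ever finds $d$ more blocks than the honest miners is $\rho^d$.

**Lemma 11 (Catching up).** Condition on the history up to and including the block in question.

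1. A trailing block found $d\ge0$ below the public height is canonical with probability at most $\rho^{d+1}$.
2. Let $i$ be a race, and let $A_i$ be the event that block $i+1$ is an honest child of $i$. Then $\Pr[A_i]\ge(1-\alpha)(1-\gamma)$, and $i$ is canonical with probability at least $(1-\gamma)(1-\rho)$.

*Proof.* (1) Suppose the trailing block $v$ is canonical. Let $z$ be the first block in its subtree on which an honest miner mines. The path from $v$ to $z$ contains only attacker blocks, and $z$ is timely by (H2). By (H1), after $v$ and up to $z$ the attacker found at least $d+1$ more blocks than the honest miners.

(2) Let $k$ be the height of $i$. No higher block exists yet, so (H1) gives the bound on $\Pr[A_i]$.

Suppose $A_i$ holds, and after block $i+1$ some honest miner leaves the subtree of $i$. Let $z$ be the block it mines on the first time this happens. Then $z$ has height above $k$. Both $z$ and its ancestors above height $k$ are attacker blocks found after $i+1$. Since $z$ is timely, the attacker found at least two more blocks than the honest miners after $i+1$. Thus $i$ is canonical with probability at least $(1-\alpha)(1-\gamma)(1-\rho^2)=(1-\gamma)(1-\rho)$. ∎

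Let $\mathrm{Loss}$ be the expected sum of $X_j$ over non-canonical attacker blocks $j\le n$. For a race $i$, let $x_i$ be the payment of the pioneer at its height. The second bound below is what makes exact results possible. It treats a lost race as final and charges any later comeback to a trailing block.

**Lemma 12 (Losses).** We have
$$\mathrm{Loss}\ge mD+(1-\rho)mT+(1-\gamma)(1-\rho)mQ.\tag{3}$$
For every $\beta\ge m$, we also have
$$\begin{aligned}\mathrm{Loss}\ge{}& mD+\big((1-\rho)m-\alpha\beta\big)T+(1-\gamma)^2(1-\rho)mQ_2\\&+(1-\alpha)(1-\gamma)\,\mathbb E\sum_{\text{races }i\le n}\min(x_i,\beta)-\beta.\end{aligned}\tag{4}$$

*Proof.* Trailing blocks contribute at least $(1-\rho)mT$ by Lemma 11.

Call a height *lost* if it holds timely blocks and none of them is canonical. The first timely block at a height is its pioneer, and at most one block per height is canonical. So timely blocks contribute at least $m$ per duplicate, plus the pioneer's payment at each lost height. A canonical race makes its height lost, which proves (3).

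For (4), we exhibit two disjoint families of lost heights.

*First family.* Take a race $i\le n$ at height $k$ for which $A_i$ holds. Either height $k$ is lost, or one of its timely blocks is canonical. Call such a block *rescued*. It was found before $i$.

All rescued blocks lie on one chain. Let $u,u'$ be consecutive ones, with $u$ at height $k$. Height $k+1$ has no timely block, and its only honest block is not a child of $u$. So the child of $u$ on this chain is trailing.

Follow the chain toward $u'$ until the first non-trailing block $z$, and let $v$ be its trailing parent. By (H2), $z$ is not honest, so it is timely. Hence no honest block was found between $v$ and $z$, and block $v+1$ belongs to the attacker.

Distinct pairs $u,u'$ give distinct blocks $v\le n$. The expected number of trailing blocks followed immediately by an attacker block is $\alpha T$. So the expected number of rescued blocks is at most $1+\alpha T$. Counting $\min(x_i,\beta)$ for each event $A_i$ and subtracting $\beta$ for each rescue gives all terms of (4) that involve $\beta$.

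*Second family.* Take a double race at height $k$. By (H1), its parent is the contested block at height $k-1$ with probability at least $1-\gamma$. If in addition the race is canonical, then height $k-1$ is lost. By Lemma 11, both happen with probability at least $(1-\gamma)^2(1-\rho)$. Height $k-1$ is not in the first family, since otherwise the honest block at height $k$ would be a pioneer. ∎

Let $Z$ be the expected fees of canonical trailing blocks among the first $n$. Lemma 11 gives $Z\le\rho FT$.

**Theorem 13 (Revenue of an arbitrary strategy).** Under any accruing reward, the revenue of every consistent strategy satisfies (2), where
$$\Gamma_n\le\big[\rho h_1-(1-\gamma)(1-\rho)^2m\big]S+\big[\alpha c-(1-\rho)m\big](D+T)+Z\tag{5}$$
and
$$\begin{aligned}\Gamma_n\le{}&\big[\alpha W(\alpha)-(1-\gamma)(1-2\alpha)m\big]S+\big[\alpha F-(1-\gamma)^2(1-\rho)m\big]Q_2\\&+\big[\alpha(c+m)+\rho(m+F)-m\big](D+T)+m.\end{aligned}\tag{6}$$

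*Proof.* The payments of all attacker blocks have expected sum $\alpha\bar Xn$. Lemma 10 therefore gives
$$\Gamma_n\le(\theta+\alpha d_1(\mu))S+\alpha B+\theta(D+T)+Z-\mathrm{Loss}.$$
In both cases apply Lemma 9 and $Q\ge(1-\rho)S$. For (5), use the first bound on $B$, inequality (3), and $\alpha(1+\rho)=\rho$. For (6), use the second bound on $B$, inequality (4) with $\beta=m$, the bound on $Z$, and $(1-\alpha)(1-\rho)=1-2\alpha$. In each case the coefficient of $D$ is at most that of $T$. ∎

Cutoff strategies have $Q_2=D=T=0$. By (6), none of them is profitable for $\alpha\le\alpha_W$, even when $F=\infty$.

## 5 Thresholds and optimal revenue

### 5.1 Profitability thresholds

Two simple attacks complement Theorem 13. The first occasionally withholds a block worth almost $m$. The second occasionally risks such a block to fork a block holding almost $F$ in fees. They are analyzed in Appendix A.2.

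**Lemma 14 (Two attacks).** If $\alpha>\alpha_W$, or if $\alpha(c+m+F)>m$, then $\mathrm{OPT}(\alpha)>\alpha h_1$.

**Theorem 15 (The threshold in general).** Take any accruing reward and any $\gamma\in[0,1]$. Define $K$ by (1), with $K=\infty$ if $m=0$, $\gamma=1$ or $F=\infty$. Honest mining is optimal for every $\alpha\le1/(K+1)$, and it is not optimal for any $\alpha>1/K$.

*Proof.* Since $W(\alpha)\ge h_1$, every $\alpha>1/K$ satisfies one of the conditions of Lemma 14.

Now let $\alpha\le1/(K+1)$, that is, $\rho\le1/K$. Then
$$\frac{(1-\rho)^2}{\rho}\ge K-2\ge\frac{h_1}{(1-\gamma)m}\qquad\text{and}\qquad\alpha c+\rho(m+F)\le\rho(c+m+F)\le m.$$
With $Z\le\rho FT$, inequality (5) gives $\Gamma_n\le0$. ∎

In particular, $\alpha^*>0$ exactly when $m>0$, $F<\infty$ and $\gamma<1$. In Example 1, $K=12+10e^{-10}$. There $W(\alpha)\le2+\rho^2$, which gives $\alpha_W>0.24$.

**Theorem 16 (The exact threshold).** Take an accruing reward with $m>0$, and let $\gamma<1$. Suppose that at $\alpha=\alpha_W$,
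$$\alpha(c+m)+\rho(m+F)\le m\qquad\text{and}\qquad\alpha F\le(1-\gamma)^2(1-\rho)m.\tag{7}$$
Then honest mining is optimal if and only if $\alpha\le\alpha_W$.

*Proof.* All three brackets in (6) are nondecreasing in $\alpha$ and nonpositive at $\alpha_W$. Hence $\Gamma_n\le m$ for $\alpha\le\alpha_W$, and (2) gives $U\le\alpha h_1$. Lemma 14 gives the converse. ∎

Some condition is necessary. For constant rewards and $\gamma=0$ we have $\alpha_W=1/3$, while the threshold is about $0.3294$ [7].

**Corollary 17.** Take an accruing reward with $m>0$.

1. If $G=0$ and $1-1/\sqrt2\le\gamma<1$, then $\displaystyle\alpha^*=\frac{(1-\gamma)m}{\bar X+2(1-\gamma)m}$.
2. If $\gamma=1/2$ and $F\le h_1/2$, then $\alpha^*=\alpha_W$.

*Proof.* We check (7) at $\alpha=\alpha_W$.

(1) Here $W=c=\bar X$, so $\alpha_W$ is the displayed value, which is at most $(1-\gamma)/(3-2\gamma)$. The second condition is trivial. The first reduces to $\alpha^2\le\gamma(1-\alpha)(1-2\alpha)$. It suffices to check this at $\alpha=(1-\gamma)/(3-2\gamma)$, where it reads $(1-\gamma)^2\le1/2$.

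(2) We have $\alpha h_1\le(1-2\alpha)m/2$. Thus $\alpha F\le(1-2\alpha)m/4\le(1-\rho)m/4$, which is the second condition. The same inequality gives $\alpha(h_1+m)\le m/2$ and $\rho\le m/(2h_1+m)$. Since $c\le h_1$ and $m+F\le h_1+m/2$, each term on the left of the first condition is at most $m/2$. ∎

In case (1), only the minimum and the mean of the rewards matter. Their variance and correlations have no effect on the threshold.

### 5.2 Optimal revenue under i.i.d. rewards

Let $\pi_\beta$ be the following cutoff strategy. With no fork in progress, it withholds a new block exactly when that block is worth less than $\beta$. If the next block is honest, it publishes the withheld block to force a tie, mines on it, and publishes any success at once. Otherwise it extends its private chain and publishes all of it when the lead returns to one. Unlike the Markov chain of [1], it may withhold the very next block.

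**Theorem 18 (Optimal revenue).** Let $G=0$, and let the $X_j$ be i.i.d., each revealed when its block is found. Let $\gamma<1$ and $\alpha\ge\alpha_W$. Put $\kappa=(1-\alpha)^2(1-\gamma)$, let $\beta$ be the unique root of
$$(1-\gamma)(1-2\alpha)\beta+\alpha\kappa\,\mathbb E(\beta-X_1)^+=\alpha\bar X,$$
and set $U^*=2\alpha\bar X-(1-\gamma)(1-2\alpha)\beta$. Suppose that
$$U^*+\alpha\beta\le(1-\rho)m\qquad\text{and}\qquad\beta-m\le(1-\gamma)(1-\rho^2)m.\tag{8}$$
Then $\mathrm{OPT}(\alpha)=U^*$, and $\pi_\beta$ attains it.

*Proof.* Since $\alpha\ge\alpha_W$, we have $\beta\ge m$. Define
$$\eta=U^*-\alpha\bar X=\alpha\kappa\,\mathbb E(\beta-X_1)^+,\qquad\psi=\frac{\alpha(\bar X-U^*)}{1-2\alpha}.$$
Substitution gives
$$(1-\alpha)U^*=(1-2\alpha)\psi+\eta,\qquad\kappa\beta=(1-\alpha)(\psi-\eta).\tag{9}$$
In particular $\psi\ge\kappa\beta$.

Give each contested block a score of $U^*$. For a race $i$, subtract $(1-\alpha)(1-\gamma)\min(x_i,\beta)$. For a double race, subtract a further $(1-\gamma)^2(1-\rho)m$. Let $\Sigma_n$ be the expected total score of the first $n$ blocks. We have $\mathbb E[\mathrm{Rew}_n]=\alpha\bar Xn-\mathrm{Loss}$, so (4) and the first condition in (8) give
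$$\mathbb E[\mathrm{Rew}_n]\le\alpha\bar Xn+\Sigma_n-U^*(S+D+T)+\beta.\tag{10}$$

We bound $\Sigma_n$ with a potential. Let $L$ be the lead and $x$ the payment of the highest pioneer. Let $f=1$ if the public height holds a contested block, and $f=0$ otherwise. Define $\Phi$ by

| | $L=0$ | $L=1$ | $L\ge2$ |
|---|---|---|---|
| $f=0$ | $0$ | $\kappa(\beta-x)^+$ | $\psi(L-1)$ |
| $f=1$ | $-\eta$ | $0$ | $\psi(L-1)$ |

A publication that raises the public height lowers $L$ and sets $f=0$, so it cannot increase $\Phi$. Other publications and attacker non-pioneers leave $\Phi$ unchanged. An attacker pioneer raises $L$ by one, keeps $f$, and never decreases $\Phi$. In bounding one step, we may therefore assume that an attacker block is a pioneer. An honest block leads to $(L-1,1)$ if $L\ge1$, and to $(0,0)$ otherwise.

The expected score of the next block plus the expected change in $\Phi$ is then as follows.

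- If $L=0$ and $f=0$, it is $\alpha\kappa\,\mathbb E(\beta-X_1)^+=\eta$.
- If $L=0$ and $f=1$, it is $\eta$, since both successor states have potential zero.
- If $L\ge2$, it is $\alpha\psi+(1-\alpha)(U^*-\psi)=\eta$.
- If $L=1$, it is
$$\alpha\psi+(1-\alpha)(U^*-\eta)-\kappa\min(x,\beta)-f\kappa(1-\gamma)(1-\rho^2)m-\Phi.$$

By (9), the first three terms in the last case sum to $\eta+\kappa(\beta-x)^+$. So that expression equals $\eta$ when $f=0$. When $f=1$, it is at most $\eta$ by the second condition in (8).

Since $\Phi$ starts at zero and is at least $-\eta$, we get $\Sigma_n\le\eta(n+1)$. Now (10) gives $\mathbb E[\mathrm{Rew}_n]\le U^*(n-S-D-T)+O(1)$, and hence $U\le U^*$.

Strategy $\pi_\beta$ creates only pioneers and never mines in state $(1,1)$. Its publications leave $\Phi$ unchanged, and $\mathbb E\,\Phi$ is bounded by Lemma 8. Thus $\Sigma_n=\eta n+O(1)$. It loses blocks only in races, each with $x_i<\beta$ and with probability exactly $(1-\alpha)(1-\gamma)$. So (10) is tight up to $O(1)$. Its states $(L,f)$ form a positive recurrent Markov chain whose transitions do not depend on $\mu$. It therefore has a consistent orphan rate and earns $U^*$. ∎

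Suppose $m>0$ and $1-1/\sqrt2<\gamma<1$. At $\alpha_W$ we have $\beta=m$, and the computation in Corollary 17 shows that both conditions in (8) are strict. By continuity, they hold on an interval above the threshold. In Example 2 at $\alpha=1/5$, we get $\beta=112/87$ and $U^*=12/29$, and both conditions hold.

### 5.3 Linear fees and other static rewards

With uncapped linear fees, every miner has a profitable deviation. The next theorem shows how little the best deviation is worth to a small miner. It covers the three-source reward of [1].

**Theorem 19 (Linear fees).** Fix an accruing reward with $m>0$ and $G(s,t)=a(t-s)$, where $a>0$. Fix $\gamma<1$. Then $\alpha^*=0<\alpha_W$, and as $\alpha\to0$,
$$\mathrm{OPT}(\alpha)-\alpha h_1=\exp\left(-\frac{m/a+o(1)}{\alpha}\right).$$

Lemmas 8, 11 and 12 use nothing about fees, so they also apply beyond accruing rewards.

**Proposition 20 (Bounded static rewards).** Take any reward that is independent of the finder and whose law, given the view, depends only on the time since the parent. Suppose its values lie in $[m,M]$. If $4\rho M\le(1-\gamma)m$, then honest mining is optimal.

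The proofs are in Appendices A.3 and A.4.

## 6 Conclusion and future work

Under accruing rewards, two deviations determine $1/\alpha^*$ to within an additive constant of one: withholding the cheapest block and forking the richest one. A cutoff analysis sees only the first. It is conclusive under (7), and it can be far too optimistic when a block can hold large fees.

*Closing the gaps.* We have not found the exact positive threshold when (7) fails, or the exact optimal revenue of a profitable attacker outside Theorem 18. When mining from behind pays, a closed form appears difficult even for constant rewards [7].

*Other reward sources.* A mempool backlog makes fees depend on more than the parent's timestamp, and superlinear rewards are not subadditive. Either would need a replacement for Lemma 10.

## A Omitted proofs

### A.1 Proof of Lemma 9

Write $r(t)=\int_0^tr'$, with $r'$ nonnegative and nonincreasing. Then
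$$\phi(\mu)=\mu\bar X+\int_0^\infty\mu e^{-\mu t}r'(t)\,dt,\qquad d_k(\mu)=\int_0^\infty\Pr[\mathrm{Poi}(\mu t)=k]\,r'(t)\,dt.$$
The function $r'$ is a nonnegative mixture of indicators of intervals $[0,s)$ with $s\le\infty$. Each indicator contributes $1-e^{-\mu s}$ to $\phi$, so $\phi$ is nondecreasing and concave. Also $\phi'(1)=h_1-d_1(1)=c$. This gives $0\le\theta\le\alpha c$ and the equalities at $\mu=1$.

Now let $\lambda>0$. Since $\sum_{k\ge0}\lambda^k\Pr[\mathrm{Poi}(\mu t)=k]=e^{-t}$, we have $h_1-h_1(\mu)=\sum_{k\ge1}\lambda^kd_k(\mu)$. By definition, $\theta/\alpha=h_1-(h_1-h_1(\mu))/\lambda$. Therefore
$$\theta/\alpha+d_1(\mu)=h_1-\sum_{k\ge2}\lambda^{k-1}d_k(\mu)\le h_1.\tag{11}$$

Let $J_k\sim\mathrm{Bin}(k,1-\lambda)$. Poisson thinning gives $d_i(1)=\sum_k\Pr[J_k=i]\,d_k(\mu)$. For $k\ge2$, a union bound and $k\alpha^k\le1/2\le1-\alpha$ give
$$\mathbb E[\alpha^{J_k};J_k\ge2]\ge\alpha^k(1-k\lambda^{k-1})\ge\alpha^k-(1-\alpha)\lambda^{k-1}.$$
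At every rate, exchanging the order of summation gives
$$\sum_{k\ge2}\alpha^k\big(h_{k+1}(\mu)-h_2(\mu)\big)=\frac1{1-\alpha}\sum_{k\ge2}\alpha^kd_k(\mu).$$
Applying this at rates $1$ and $\mu$ yields
$$W(\alpha)-h_1\ge\sum_{k\ge2}\alpha^k\big(h_{k+1}(\mu)-h_2(\mu)\big)-\sum_{k\ge2}\lambda^{k-1}d_k(\mu).$$
Together with (11), this is the last claim. ∎

### A.2 Proof of Lemma 14

**From a finite plan to a consistent strategy.** A *plan* is a rule for $w$ consecutive blocks, not depending on $\mu$, that never forks below its starting block. It must end with its last block public and uniquely highest. Let $\Gamma_w(\mu)$ be its gain. At rate $\mu\in[1,2]$, the first $w$ block times have density $\mu^we^{-(\mu-1)t_w}\le2^w$ relative to rate one. So $\Gamma_w(\mu)$ and the expected number of non-pioneers are continuous in $\mu$.

Divide the blocks into windows of length $w$. Use the plan in every $J$th window and mine honestly in the others. By stationarity, all windows using the plan have the same law. The resulting orphan rate is a continuous function of $\mu=1/(1-\lambda)$ with values in $[0,\min(\alpha,1/J)]$. The intermediate value theorem gives a consistent $\lambda$ in that interval, and (2) gives
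$$U-\alpha h_1=\frac{\mu\,\Gamma_w(\mu)}{Jw}.\tag{12}$$
As $J\to\infty$, we have $\mu\to1$. It thus suffices to find a plan with $\Gamma_w(1)>0$. Both plans below are honest unless a trigger occurs.

**Withholding.** The trigger is that block $1$ is the attacker's and is worth at most $m+\varepsilon$. This has positive probability by Property 4. The attacker withholds the block, plays out this one fork as $\pi_\beta$ does, and then mines honestly. It publishes anything still private after block $w-1$.

Condition on the trigger and first take $w=\infty$. The expected number of blocks found at lead $\ell\ge1$ is $\rho^{\ell-1}$, so $S=(1-\alpha)^2/(1-2\alpha)$. Every later attacker block $j$ is canonical and collects exactly the fee $G_j$ from the proof of Lemma 10. The fork depends only on the finders and has no double race.

Hence the $Y_i$ have expected sum exactly $d_1(1)S$, and the $Y_i'$ have expected sum exactly $S\sum_{k\ge2}\alpha^k(h_{k+1}-h_2)$. By Lemma 9, the extra fees and the term $\theta S$ add up to $\alpha W(\alpha)S$. For finite $w$, these nonnegative contributions increase to this limit.

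The only possible loss is block $1$, with probability $(1-\alpha)^2(1-\gamma)$. The conditional gain therefore tends to at least
$$S\big[\alpha W(\alpha)-(1-\gamma)(1-2\alpha)(m+\varepsilon)\big].$$
This is positive for $\alpha>\alpha_W$ and small $\varepsilon$.

**Sniping.** Take $w=3$ and $F'<F$. The trigger is that block $1$ is honest with $G(0,t_1)\ge F'$, and block $2$ is the attacker's with $X_2+G(t_1,t_2)\le m+\varepsilon$. This has positive probability, and it forces $G(t_1,t_2)\le\varepsilon$.

The attacker attaches block $2$ to block $0$. If it also finds block $3$, it attaches that block to $2$ and publishes both, gaining at least $F'-\varepsilon$ in fees. Otherwise it gives up and loses at most $m+\varepsilon$. There is one non-pioneer, so the conditional gain is at least
$$\theta+\alpha(F'+m)-m-\varepsilon.\tag{13}$$
At $\mu=1$ we have $\theta=\alpha c$. So (13) is positive for suitable $F'$ and $\varepsilon$ whenever $\alpha(c+m+F)>m$. ∎

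### A.3 Proof of Theorem 19

Theorem 15 gives $\alpha^*=0$, and $\alpha_W>0$ because $(1-\gamma)m>0$. For every consistent strategy, $1\le\mu\le1/(1-\alpha)$.

**Lower bound.** Use the sniping plan in every window, with $F'=(m+2\varepsilon)/\alpha$. Since $\theta\ge0$, the gain (13) is at least $\varepsilon$. The trigger has probability at least $(1-\alpha)\alpha\,p_\varepsilon\,e^{-\mu F'/a}$, where $p_\varepsilon>0$ does not depend on $\alpha$. Apply (12), let $\alpha\to0$, and then let $\varepsilon\to0$.

**Upper bound.** Define $y$ by $\alpha c+\rho(m+ay)=m$, so that $y=(m/a+o(1))/\alpha$. Let $Z'$ be the expected sum of the parts above $ay$ of the fees of canonical trailing blocks. Then $Z\le\rho ayT+Z'$. For small $\alpha$, we have $y>0$ and the first bracket of (5) is negative. Hence $\Gamma_n\le Z'$.

Consider a trailing block with parent $i$, found after $H$ further honest blocks. It lies at least $H-L_i-1$ below the public height. By Lemma 11, it is canonical with probability at most $\min(1,\rho^{H-L_i})\le\rho^{(H-L_i)/2}$.

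At time $t_i+u$, the count $H$ is Poisson with mean $\mu(1-\alpha)u$. It is independent of $L_i$ and of the attacker's block times. Thus $\mathbb E\,\rho^{H/2}=e^{-bu}$, where $b=\mu(1-\alpha)(1-\sqrt\rho)$. Lemma 8 gives $\mathbb E\,\rho^{-L_i/2}\le1/(1-\sqrt\rho)$. Summing over all $i<n$ and all later attacker blocks,
$$\frac{Z'}n\le\frac{\alpha\mu a}{1-\sqrt\rho}\int_y^\infty(u-y)e^{-bu}\,du=\frac{\alpha\mu a\,e^{-by}}{(1-\sqrt\rho)\,b^2}.$$
Since $b\to1$ uniformly over strategies as $\alpha\to0$, equation (2) completes the proof. ∎

### A.4 Proof of Proposition 20

Here let $h_k(\mu)\in[m,M]$ be the mean value of a block found $k$ block intervals after its parent. Identity (2) still holds. Differentiating the exponential density gives $\phi'(\mu)=2h_1(\mu)-h_2(\mu)$, so $\theta\le\alpha(2M-m)$.

Compare each attacker block $j$ with the value it would have as a child of $j-1$. A non-canonical block loses at least $m$. A canonical block gains at most $M-m$, and gains nothing if its parent is $j-1$.

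A pioneer found immediately after a pioneer must be its child. So the expected number of blocks that gain is at most $\alpha(S+D+T)+D+\rho T$. By (3) with unit payments and Lemma 8, the expected number of non-canonical attacker blocks is at least $D+(1-\rho)T+(1-\gamma)(1-\rho)^2S$. Therefore
$$\Gamma_n\le\alpha(3M-2m)(S+D+T)+(M-2m)D+(\rho M-m)T-(1-\gamma)(1-\rho)^2mS.$$

Since $4\rho M\le m$, the total coefficient of $T$ is nonpositive, and that of $D$ is at most $M-m$. Duplicates are found only at positive lead, so Lemma 8 gives $D\le\rho S$. Using $(1-\gamma)(1-\rho)^2\ge(1-\gamma)-2\rho$, we obtain
$$\Gamma_n\le\big[\rho(4M-m)-(1-\gamma)m\big]S\le0.\qquad∎$$
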